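# Optimal Stability of Positive Semidefinite Correlation Matrix Repair with Application to Kendall's Tau

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transformed Kendall's tau matrix is entrywise accurate and entrywise stable, but it can be indefinite. Projection in the maximum norm makes it positive semidefinite and keeps its accuracy. We ask whether any repair can also keep its stability. Among all maps that make a $d\times d$ matrix positive semidefinite and leave correlation matrices unchanged, we show that the best entrywise Lipschitz constant is $d^{3/4}$, up to logarithmic factors. If the map must also be accurate within a constant factor, the best constant is of exact order $d$. We determine the tradeoff between these cases up to logarithmic factors, and attain it by averaging the projection over bounded or Wishart noise. We also prove a finite-sample consequence. One observation can move the transformed Kendall's tau matrix by at most $2\pi/n$, but it can move every accurate positive semidefinite replacement by order $\min\{d/n,\,1/(\sqrt n\log d)\}$.

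## 1 Introduction

Rank correlations make it possible to estimate a high dimensional dependence structure without modeling the margins. Under the nonparanormal model (Liu et al., 2009), the transformed Kendall's tau matrix $\widehat S$ estimates the latent correlation matrix with entrywise error $O_P(\sqrt{\log d/n})$ (Liu et al., 2012; Xue and Zou, 2012). It is also stable: replacing one of the $n$ observations changes each entry by $O(1/n)$, whatever the dimension $d$.

Since $\widehat S$ can be indefinite, it must be repaired before it is used in a convex quadratic program. Zhao, Roeder and Liu (2014) project it onto the positive semidefinite cone in the entrywise maximum norm, or in a smoothed version of that norm, and show that its entrywise rate survives. The same device is used for mixed data (Fan et al., 2017) and for regression with corrupted covariates (Datta and Zou, 2017). These results concern accuracy. They do not say whether entrywise close inputs can be given entrywise close repairs.

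In this paper, we answer this question for all repairs at once. Suppose a repair may move a matrix by at most $C\ge2$ times its distance to the cone. We prove that the smallest possible Lipschitz constant is, up to logarithmic factors,

$$
\phi_d(C)=\begin{cases} d, & C\le d^{1/2},\\ d^{3/2}/C, & d^{1/2}\le C\le d^{3/4},\\ d^{3/4}, & C\ge d^{3/4}.\end{cases}\tag{1.1}
$$

For $C\le d^{1/2-\delta}$ our bounds match without logarithms. We then show that the instability occurs for actual samples, and that it persists when the repair may inspect the raw data.

The closest earlier work is in approximation theory. Al'brecht (1995) studies Lipschitz maps of near-best approximation by finite dimensional subspaces, and Alimov et al. (2023) survey the area. In finite dimensions, a Lipschitz retraction onto a subspace is no better than a linear projection (Lindenstrauss, 1964). Hadamard matrices give subspaces of $\ell_\infty^N$ whose projections all have norm at least of order $\sqrt N$ (Sobczyk, 1941). Here $N\asymp d^2$, so an argument valid for every convex cone cannot improve on the bound $d$ given by the Frobenius projection. For the semidefinite cone itself, projections have been studied in the Frobenius and spectral norms (Goulart et al., 2020; Jones and Anderson, 2024), and Hansen (2026) studies the Frobenius size of the repair. In the maximum norm we know of no earlier upper bound below order $d$, and of no lower bound that grows with $d$ and applies to all repairs.

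We define the problem in §2, construct the repairs in §3, state the main theorems in §4, and discuss their scope in §5. The appendices contain the proofs.

## 2 Background

Let $\mathcal S^d$ be the real symmetric $d\times d$ matrices, with $d\ge2$. Let $\mathcal S^d_+$ be the positive semidefinite ones and $\mathcal S^d_1$ those with unit diagonal. We write $\|A\|_{\max}=\max_{j,k}|A_{jk}|$, $\|A\|_1=\sum_{j,k}|A_{jk}|$ and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, the all-ones matrix is $J$, and TV is the total variation distance. Lipschitz constants refer to $\|\cdot\|_{\max}$. The letter $c$ denotes a positive universal constant that may change between appearances. The distance to the cone,

$$\rho(A)=\min_{S\succeq0}\|A-S\|_{\max},$$

is 1-Lipschitz, subadditive and positively homogeneous.

### 2.1 The Transformed Kendall's Tau Matrix

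We consider samples $x^1,\dots,x^n\in\mathbb R^d$ with no ties in any coordinate. Put

$$\widehat\tau_{jk}=\binom n2^{-1}\sum_{t>t'}\operatorname{sign}(x^t_j-x^{t'}_j)\operatorname{sign}(x^t_k-x^{t'}_k),\qquad \widehat S_{jk}=\sin\Big(\frac\pi2\widehat\tau_{jk}\Big).$$

The *sensitivity* $\Delta(\widetilde S)$ of an estimator $\widetilde S$ is the supremum of its change in $\|\cdot\|_{\max}$ over pairs of samples that differ in one observation. Each observation enters $n-1$ terms of the sum, so $\Delta(\widehat S)\le2\pi/n$.

Zhao et al. (2014) replace $A=\widehat S$ by a solution of

$$\min_{S\succeq0}\|S-A\|^{\mu}_{\max},\qquad\text{where}\quad \|X\|_{\max}^\mu=\max_{\|U\|_1\le1}\Big\{\langle U,X\rangle-\frac\mu2\|U\|_F^2\Big\}.\tag{2.1}$$

The choice $\mu=0$ is the exact projection, and they recommend $\mu\asymp\sqrt{\log d/n}$. Since $0\le\|X\|_{\max}-\|X\|^\mu_{\max}\le\mu/2$, every solution lies within $\rho(A)+\mu/2$ of $A$.

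### 2.2 Accuracy and Stability

**Definition 2.1.** *A map $R:\mathcal S^d_1\to\mathcal S^d_+$ is a $C$-repair if $\|R(A)-A\|_{\max}\le C\rho(A)$ for all $A$. We write $L_d(C)$ for the infimum of the Lipschitz constants of $C$-repairs, and $L_d=\inf_CL_d(C)$.*

A $C$-repair satisfies $\|R(A)-\Sigma\|_{\max}\le(C+1)\|A-\Sigma\|_{\max}$ for every $\Sigma\succeq0$. This is the inequality that transfers a rate of convergence from $\widehat S$ to its replacement.

**Lemma 2.2.** *(a) An $L$-Lipschitz map $\mathcal S_1^d\to\mathcal S^d_+$ that fixes every correlation matrix is a $2(L+1)$-repair.*

*(b) An $L$-Lipschitz $C$-repair can be converted into a $2L$-Lipschitz $2C$-repair whose values are correlation matrices.*

Appendix D contains the proof. Thus $L_d$ is, within a factor of two, the best Lipschitz constant of a retraction of $\mathcal S^d_1$ onto the correlation matrices.

## 3 Methodology

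### 3.1 Instability of the Projection

The projection (2.1) is not Lipschitz, even in a fixed dimension and with smoothing.

**Proposition 3.1.** *Let $d\ge6$ and $\mu\ge0$. No map that assigns to each $A\in\mathcal S^d_1$ a solution of (2.1) is Lipschitz. In particular $L_d(1)=\infty$.*

Appendix C constructs inputs at distance $O(\theta^2)$ whose solutions are at least $\theta$ apart.

### 3.2 Averaged Projection

We therefore smooth the projection map itself. Let $\Pi(A)$ be the point of least Frobenius norm among the $\|\cdot\|_{\max}$-nearest points to $A$ in $\mathcal S^d_+$. Let $W$ be an integrable random symmetric matrix, and let $\zeta$ be independent of $W$ and uniform on $[1/2,1]$. Define

$$R_W(A)=\mathbb E\,\Pi\big(A+\zeta\rho(A)W\big).\tag{3.1}$$

Smoothing by convolution is standard in optimization (Duchi et al., 2012). Smoothing at the scale of the distance to a set is familiar from Lipschitz extension (Johnson et al., 1986).

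**Lemma 3.2.** *Suppose that $\rho(W)\le\omega$ almost surely, $\|\mathbb EW\|_{\max}\le b$, and $\mathrm{TV}(W,W+X)\le\Gamma\|X\|_{\max}$ for all $X\in\mathcal S^d$. Then $R_W$ is a $(1+\omega+b)$-repair with Lipschitz constant at most $1+b+4(1+\omega)(1+\Gamma)$. Both bounds hold on all of $\mathcal S^d$.*

**Lemma 3.3.** *The conditions of Lemma 3.2 hold in the following two cases.*

*(a) The entries of $W/\omega$ on and above the diagonal are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Here $b=0$ and $\Gamma=\pi d/(2\omega)$.*

*(b) $W=bY/(2d+5)$, where $Y$ is Wishart with identity scale and $2d+5$ degrees of freedom. Here $\omega=0$ and $\Gamma=d\sqrt{d+5}/b$.*

Both lemmas are proved in Appendix D. The advantage of Wishart noise is that it never moves a matrix farther from the cone. Its positivity has also been exploited in private estimation (Sheffet, 2019).

## 4 Statistical Theory

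We begin with the upper bound.

**Theorem 4.1.** *For $C\ge2$ we have $L_d(C)\le c\,\phi_d(C)$. In particular $L_d\le c\,d^{3/4}$.*

*Proof.* Lemmas 3.2 and 3.3 give

$$L_d(2)\le9+4\pi d,\qquad L_d(1+b)\le5+b+4d\sqrt{d+5}/b.$$

Take $b=\min\{C-1,d^{3/4}\}$ and use that $L_d(\cdot)$ is nonincreasing. ∎

No repair does substantially better.

**Theorem 4.2.** *(a) For all $C\ge1$,*

$$L_d(C)\ge\frac{c\,\phi_d(C)}{\log^8d}\qquad\text{and}\qquad L_d\ge\frac{c\,d^{3/4}}{\log^4d}.$$

*(b) For each $\delta\in(0,1/2)$ there is $c_\delta>0$ such that $L_d(C)\ge c_\delta d$ whenever $1\le C\le d^{1/2-\delta}$.*

The proof, in Appendix A, works near a single singular correlation matrix built from the fast Hadamard transform. The idea is as follows. A random perturbation of rank $k$ with entries of order one has eigenvalues of order $d/\sqrt k$. When $k\ll(d/C)^2$, the sparse constraints of the transform prevent any fixed correction of size $C$ from absorbing these eigenvalues. The repair must then track the perturbation, and the dense Hadamard blocks make this cost a factor $\sqrt{kd}$.

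A Lipschitz constant allows arbitrary perturbations of a matrix. The next theorem uses only those produced by replacing one observation.

**Theorem 4.3.** *For each $C\ge1$ there is $c_C>0$ such that the following holds when $\min\{d,\sqrt n/\log d\}\ge1/c_C$. Let $\widetilde S$ be any function of the sample with values in $\mathcal S^d_+$ such that, on every sample,*

$$\|\widetilde S-\widehat S\|_{\max}\le C\Big(\rho(\widehat S)+\sqrt{\frac{\log d}n}\Big).\tag{4.1}$$

*Then*

$$\Delta(\widetilde S)\ge c_C\min\Big\{\frac dn,\ \frac1{\sqrt n\,\log d}\Big\}.$$

Appendix B contains the proof.

**Remark 4.4.** Condition (4.1) covers (2.1) for all $\mu=O(\sqrt{\log d/n})$. By Theorem 4.1, some estimator satisfies (4.1) with $C=2$ and has sensitivity $O(d/n)$. Hence, for fixed $C\ge2$ and $1/c_C\le d\le\sqrt n/\log d$, the optimal sensitivity is of exact order $d/n$. For larger $d$, one observation can move an entry by the standard error $n^{-1/2}$, up to a factor of order $\log d$.

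## 5 Discussion and Conclusion

Positive semidefiniteness costs only a constant factor in entrywise accuracy, but it costs a polynomial factor in entrywise stability. That factor is $d$ if the accuracy is kept, and about $d^{3/4}$ if it is given up. Theorems 4.1 and 4.2 are deterministic, so they apply to the repair of any indefinite correlation estimate.

Our lower bounds are worst-case statements. They use inputs near a singular correlation matrix, and the samples in Theorem 4.3 are not drawn from a nonparanormal model. They concern replacements that stay close to $\widehat S$, so they do not cover unrelated estimators such as the normal score correlation matrix. We have not studied how to evaluate (3.1) efficiently. The logarithmic gap in Theorem 4.2(a) remains open.

## A Proof of Theorem 4.2

We use the following standard bounds (Vershynin, 2018), for $D\ge2$.

- If $G$ has density proportional to $e^{-\|G\|_F^2/2}$ on $\mathcal S^D$, then $\mathbb E\|G\|_2^4\le cD^2$.
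- The largest modulus of $D^2$ centered Gaussian variables of variance at most one has $L^2$ norm at most $c\sqrt{\log D}$.
- Let $k\ge\log D$. The largest modulus of $D^2$ centered sums, each of $k$ independent products of two such Gaussian variables, has mean at most $c\sqrt{k\log D}$.

Our correlation matrix records every stage of a fast Hadamard transform (Good, 1958) that is run twice. Let $q\ge4$ be a power of 4, let $p\ge1$, and put

$$m=q^p,\qquad h=2p,\qquad D=hm.$$

Let $H$ be the $q\times q$ tensor power of $2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. On $(\mathbb R^q)^{\otimes p}$, let $H_\ell$ act as $H$ on factor $\ell$ modulo $p$ and as the identity on the others. These matrices are commuting symmetric involutions. Put $U_0=I$ and $U_\ell=H_1\cdots H_\ell$, so that $U_{\ell+h}=U_\ell$.

For a matrix $M$ indexed by $\mathbb Z_h$, let $[M]$ be the $D\times D$ matrix with blocks $M_{\ell\ell'}U_\ell U_{\ell'}^T$. With $\Theta$ the cyclic shift of $\mathbb Z_h$, define

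$$\Sigma_0=[J],\quad P=[I-J/h],\quad T=[\Theta^p],\quad Q=PT,\quad B=\frac{h^2}{16}[2I-\Theta-\Theta^T].$$

Finally, writing $\operatorname{Diag}(X)$ for the diagonal part of $X$, let

$$\mathcal K=\{Y\in\mathcal S^D:PYP=0\},\qquad \mathcal NX=X-\tfrac12\{\operatorname{Diag}(X)\Sigma_0+\Sigma_0\operatorname{Diag}(X)\}.$$

We need four lemmas, which are proved in Appendix E.

**Lemma A.1.** *(a) $\Sigma_0$ is a correlation matrix, $P$ is an orthogonal projection, and $\Sigma_0=h(I-P)$.*

*(b) $T$ is symmetric and orthogonal, commutes with $P$, and has entries in $\{0,\pm m^{-1/2}\}$. Moreover $Q^2=P$ and $\operatorname{tr}Q=-m$.*

*(c) $B=PBP$, $\|B\|_2\le h^2$ and $\|B\|_1\le h^2\sqrt q\,D$. If $PYP\succeq0$, then $\langle Y,P\rangle\le\langle Y,B\rangle$.*

*(d) $\mathcal NX$ has zero diagonal, $\|\mathcal NX\|_{\max}\le2\|X\|_{\max}$, and $\mathcal NX-X\in\mathcal K$.*

*(e) $\rho(\Sigma_0+Y)\le\|Y\|_2^2$ for all $Y\in\mathcal K$.*

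**Lemma A.2.** *Suppose there is an $L$-Lipschitz $C$-repair in some dimension $d\ge D$, and put $L'=2(L+1)$. Then there is an $L'$-Lipschitz map $F:\mathcal S^D\to\mathcal S^D$ such that, for all $X\in\mathcal S^D$ and $Y\in\mathcal K$,*

$$P(X+F(X))P\succeq0,\tag{A.1}$$

$$\|F(X)\|_{\max}\le C\|X\|_{\max},\qquad F(X+Y)=F(X).\tag{A.2}$$

**Lemma A.3.** *If $F$ is $L'$-Lipschitz and satisfies (A.1) and (A.2), then for every integer $k$ with $\log D\le k\le m$,*

$$1\le c\,\frac{Ch^3\sqrt{qk\log D}}m+c\,L'h^2\sqrt{\frac{\log D}{km}}.$$

For the last lemma, let $G$ be as above, and put $G_0=PGP$, $G_1=G-G_0$ and $E_{ij}=(e_ie_j^T+e_je_i^T)/2$. We write $\partial_Y$ for the derivative in direction $Y$.

**Lemma A.4.** *For each $p$ there is $K=K(p)$ with the following property. Suppose that $\beta>0$, $m\ge K$, $\sigma\ge K\beta\sqrt{q/m}$ and $\lambda\ge K\beta$. Let $F:\mathcal S^D\to\mathcal S^D$ be a Lipschitz map satisfying (A.1), and suppose that $X=\sigma G_0+\lambda G_1$ obeys $\mathbb E\|F(X)\|_{\max}^2\le\beta^2$. Then for some $i,j$,*

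$$\big|\mathbb E\,\partial_{TE_{ij}T}F_{ij}(X)\big|\ge\frac1{4h^2}.$$

*Proof of Theorem 4.2.* Let $R$ be an $L$-Lipschitz $C$-repair. It fixes the correlation matrices, so $L\ge1$ and $L'\le4L$. By adjusting constants we may assume that $d$ is large.

(a) Take $q=4$ and the largest $p$ with $D\le d$. Then $D\ge d/8$, $h\asymp\log d$ and $m\asymp d/\log d$. Lemmas A.2 and A.3 give a universal constant $c_*$ such that

$$1\le c_*\frac{C\sqrt k\,\log^{9/2}d}d+c_*\frac{L'\log^3d}{\sqrt{kd}}\qquad(\log D\le k\le m).$$

Suppose first that $C\le d^{3/4}$, and take

$$k=\min\Big\{m,\ \Big\lfloor\Big(\frac d{2c_*C\log^{9/2}d}\Big)^2\Big\rfloor\Big\}.$$

Then $k\ge\log D$ and the first term is at most $1/2$. Hence

$$L'\ge c\min\Big\{\frac d{\log^{7/2}d},\ \frac{d^{3/2}}{C\log^{15/2}d}\Big\}.\tag{A.3}$$

Now let $C$ be arbitrary. By Lemma 2.2(a), $R$ is also an $L'$-repair. So either $L'>d^{3/4}$, or (A.3) holds with $L'$ in place of $C$. In both cases $L'\ge cd^{3/4}/\log^{15/4}d$. Together with (A.3), this proves (a).

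(b) Take $p=\lceil1/\delta\rceil$ and the largest admissible $q$ with $D\le d$, so that $m\ge d/(2p4^p)$. Let $F$ be given by Lemma A.2, and put $\sigma=1$, $\beta=cC\sqrt{\log D}$ and $\lambda=K\beta$. Since $G_1\in\mathcal K$, (A.2) gives $\|F(X)\|_{\max}\le C\|G_0\|_{\max}$, whose $L^2$ norm is at most $\beta$. Also

$$\beta\sqrt{q/m}=O_\delta(d^{-\delta/2}\sqrt{\log d})\to0,$$

so Lemma A.4 applies for large $d$. As $\|TE_{ij}T\|_{\max}\le1/m$, it yields $L'\ge m/(4h^2)$. ∎

## B Proof of Theorem 4.3

Write $\epsilon=\sqrt{\log d/n}$ and $\Delta=\Delta(\widetilde S)$. We use Appendix A with $p=2$, so that $h=4$, $m=q^2$ and $D=4m$. Let $m$ be the largest power of 16 such that

$$4m\le d\qquad\text{and}\qquad m\le c_1\sqrt n/\log d,\tag{B.1}$$

where $c_1=c_1(C)$ is chosen in Step 5. By taking $c_C$ small we may assume that $m$ exceeds any given function of $C$. We will build a map $F$ from the expectation of $\widetilde S$ and apply Lemma A.4.

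**Step 1: Samples from sign vectors.** Given $z^1,\dots,z^n\in\{\pm1\}^D$, put $x^t=tz^t$. There are no ties, and $\operatorname{sign}(x^t_j-x^{t'}_j)=z^t_j$ for $t>t'$. Hence

$$\widehat\tau=\sum_{t=1}^n\frac{2(t-1)}{n(n-1)}\,z^t(z^t)^T.\tag{B.2}$$

This is a sample version of the description of Kendall matrices as mixtures of sign matrices (McNeil et al., 2022).

To reach dimension $d$, repeat the first coordinate. This repeats a row and column of $\widehat S$ and does not increase $\rho(\widehat S)$. So (4.1) holds for the leading $D\times D$ blocks, which we still call $\widehat S$ and $\widetilde S$.

**Step 2: A base distribution.** Let $g\in\{\pm1\}^m$ be a tensor product of independent, uniformly chosen columns of $J_4-2I_4$. Since $(J_4-2I_4)^2=4I_4$, we have $\mathbb Egg^T=I$. The normalized $4\times4$ Hadamard matrix maps each of these columns to a sign vector; they are bent in the sense of Rothaus (1976). Thus $(U_\ell g)_{\ell\in\mathbb Z_4}$ is a sign vector with second moment matrix $\Sigma_0$.

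For $\ell\ne\ell'$, the nonzero entries in block $(\ell,\ell')$ of $\Sigma_0$ have a common modulus $a_{\ell\ell'}\le q^{-1/2}$. Put $\gamma=8/(3\pi)<1$ and $\gamma_{\ell\ell'}=\gamma\arcsin(a_{\ell\ell'})/a_{\ell\ell'}$. Choose $\eta\in\{\pm1\}^4$ independently of $g$ as follows. With probability $\gamma$, all its entries are 1. Otherwise it has density

$$1+\sum_{\ell<\ell'}\frac{\gamma_{\ell\ell'}-\gamma}{1-\gamma}\,\eta_\ell\eta_{\ell'}$$

with respect to the uniform distribution. This density is nonnegative for large $q$, and $\mathbb E\eta_\ell\eta_{\ell'}=\gamma_{\ell\ell'}$. The law $\mathbb P_*$ of $z=(\eta_\ell U_\ell g)_\ell$ therefore satisfies

$$\mathbb E_*z_jz_k=\frac8{3\pi}\arcsin(\Sigma_0)_{jk}\qquad(j\ne k).$$

**Step 3: A family of distributions.** Let $u_i=\sqrt m\,Te_i\in\{0,\pm1\}^D$. For $v\in[-1,1]^D$, let $\nu_v$ be the law of a sign vector with independent coordinates and mean $v$. For symmetric $w$ with entries in $[-1,1]$, put

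$$\mathbb P_w=\frac34\mathbb P_*+\frac1{4D^2}\sum_{i,j}\Big\{\frac{1+w_{ij}}2\,\nu_{(u_i+u_j)/2}+\frac{1-w_{ij}}2\,\nu_{(u_i-u_j)/2}\Big\}.$$

Off the diagonal, the second moment matrix of the term in braces equals

$$\tfrac14\{u_iu_i^T+u_ju_j^T+w_{ij}(u_iu_j^T+u_ju_i^T)\}.$$

Since $\sum_iu_iu_i^T=mI$, we obtain, with $\alpha=256m/\pi$,

$$\frac\pi2\,\mathbb E_wz_jz_k=\arcsin(\Sigma_0)_{jk}+\alpha^{-1}(TwT)_{jk}\qquad(j\ne k).\tag{B.3}$$

For $X\in\mathcal S^D$, let $w(X)$ be $\alpha TXT$ with its entries clipped to $[-1,1]$, and put $X'=\alpha^{-1}Tw(X)T$. Let $\mathbb E_X$ denote expectation when $z^1,\dots,z^n$ are independent with law $\mathbb P_{w(X)}$. Define

$$F(X)=\mathbb E_X\widetilde S-\Sigma_0-\mathcal NX.$$

This map is Lipschitz, because $\mathbb E_X\widetilde S$ is a polynomial in the bounded matrix $w(X)$. It satisfies (A.1), because $P(X+F(X))P=P(\mathbb E_X\widetilde S)P$.

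**Step 4: Derivatives of $F$.** Adding $sTE_{ij}T$ to $X$ changes $w(X)$ by at most $\alpha|s|$ in $\|\cdot\|_1$. It therefore changes $\mathbb P_{w(X)}$ by at most $\alpha|s|/(8D^2)\le|s|/m$ in total variation. Couple the two samples so that on average at most $n|s|/m$ observations differ, and replace these one at a time. Since $\|\mathcal N(TE_{ij}T)\|_{\max}\le2/m$, we obtain almost everywhere

$$|\partial_{TE_{ij}T}F_{ij}|\le(n\Delta+2)/m.\tag{B.4}$$

**Step 5: Size of $F$.** Put $e(X)=\mathbb E_X\|\widehat S-\Sigma_0-\mathcal NX\|_{\max}$. By (4.1),

$$\|F(X)\|_{\max}\le(C+1)e(X)+C\rho(\Sigma_0+\mathcal NX)+C\epsilon.\tag{B.5}$$

The matrix $\mathcal NX-PXP$ lies in $\mathcal K$ and has spectral norm at most $6\|X\|_2$. Lemma A.1(e) gives

$$\rho(\Sigma_0+\mathcal NX)\le\|PXP\|_{\max}+36\|X\|_2^2.\tag{B.6}$$

The weights in (B.2) sum to one and are at most $2/n$, so Hoeffding's inequality gives $\mathbb E_X\|\widehat\tau-\mathbb E_X\widehat\tau\|_{\max}\le c\epsilon$. Taylor's theorem gives

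$$|\sin(\arcsin a+x)-a-x|\le a^2|x|+x^2/2.$$

Off the diagonal we have $|(\Sigma_0)_{jk}|\le q^{-1/2}$ and $|(\mathcal NX-X)_{jk}|\le q^{-1/2}\|X\|_{\max}$. On the diagonal, $\widehat S$ and $\Sigma_0+\mathcal NX$ agree. Using (B.3), we conclude that

$$e(X)\le c\epsilon+\|X-X'\|_F+2q^{-1/2}\|X\|_{\max}+\|X\|_2^2.\tag{B.7}$$

Now let $X=\sigma G_0+\lambda G_1$ with $\sigma=\lambda q^{-1/2}$, and suppose that

$$\alpha\lambda\le(8\log d)^{-1/2}.\tag{B.8}$$

The entries of $X$ and of $TXT$ are centered Gaussian with variance at most $\lambda^2$. Integrating the Gaussian tail gives

$$\mathbb E\|X-X'\|_F^2=\sum_{i,j}\mathbb E\big(|(TXT)_{ij}|-\alpha^{-1}\big)_+^2\le4D^2\lambda^2e^{-1/(2\alpha^2\lambda^2)}\le\lambda^2/m^2.$$

Also $\|X\|_2\le3\lambda\|G\|_2$ and $PXP=\sigma G_0$. So (B.5)–(B.7) give a universal constant $c_0$ such that

$$\big(\mathbb E\|F(X)\|_{\max}^2\big)^{1/2}\le c_0C\Big(\epsilon+\lambda\sqrt{\frac{\log m}q}+m\lambda^2\Big).\tag{B.9}$$

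Choose $\beta=2c_0C\epsilon$ and $\lambda=K\beta$, with $K=K(2)$. Then $\sigma=K\beta\sqrt{q/m}$, and (B.1) gives $m\lambda\le2Kc_0Cc_1/\sqrt{\log d}$. If $c_1$ is small and $m$ is large, both depending only on $C$, then (B.8) holds and the right side of (B.9) is at most $\beta$.

Lemma A.4 and (B.4) now give $n\Delta+2\ge m/64$. Thus $\Delta\ge m/(128n)$ for large $m$, and the theorem follows from the choice (B.1). ∎

## C Proof of Proposition 3.1

We first give a certificate of optimality. Suppose that $S,Z\succeq0$, $SZ=0$ and $\|Z\|_1=1$. Suppose also that $\Psi=S-A-\mu Z$ has $\|\Psi\|_{\max}\le1$ and equals $\operatorname{sign}(Z)$ on the support of $Z$. Then $Z$ attains the maximum defining $\|S-A\|^\mu_{\max}$. For every $S'\succeq0$,

$$\|S'-A\|^\mu_{\max}\ge\langle Z,S'-A\rangle-\frac\mu2\|Z\|_F^2=\|S-A\|^\mu_{\max}+\langle Z,S'\rangle.$$

So $S$ solves (2.1). If $S'$ is any solution, then $S'Z=0$ and $Z$ also attains the maximum for $S'-A$. Therefore $\Psi'=S'-A-\mu Z$ is normal to the $\|\cdot\|_1$ ball at $Z$, and is a multiple of $\operatorname{sign}(Z)$ on the support of $Z$. The multiple is $\langle Z,\Psi'\rangle=\langle Z,\Psi\rangle=1$. Thus every solution satisfies

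$$S'Z=0,\qquad S'=S\ \text{ on the support of }Z.\tag{C.1}$$

The example is a degenerate completion problem on a four-cycle; compare Barrett et al. (1993). For small $a,b>0$, let $M$ be the Gram matrix of $(1,-a),(1,0),(0,1),(-b,1)$. Its kernel is spanned by $y=(1,-1,a,0)^T$ and $y'=(0,b,-1,1)^T$. Put

$$Y=a^{-1}yy^T+b^{-1}y'y'^T+yy'^T+y'y^T.$$

Since $ab<1$, this matrix is positive semidefinite with range $\ker M$. Its diagonal is positive, $Y_{13}=Y_{24}=0$, $Y_{14}>0$, and $Y_{12},Y_{23},Y_{34}<0$.

For small $\eta>0$, let $\Lambda$ be diagonal, with entries $\lambda_i>0$ solving $\lambda_i^2M_{ii}=2+\mu\eta Y_{ii}/\lambda_i^2$. Put

$$Z=\eta\Lambda^{-1}Y\Lambda^{-1}\oplus t(2I_2-J_2)\oplus0_{d-6},\qquad S=\Lambda M\Lambda\oplus(2+\mu t)J_2\oplus I_{d-6},$$

where $t>0$ makes $\|Z\|_1=1$. Let $A$ equal $S-\mu Z-\operatorname{sign}(Z)$ on the support of $Z$, and agree with $I_d$ elsewhere. Then $A\in\mathcal S^d_1$ and the certificate applies. By (C.1), the third coordinate of the equation $S'(\Lambda^{-1}y\oplus0)=0$ forces $S'_{13}=S_{13}$ for every solution $S'$.

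As $\eta\to0$, we have $t\to1/4$, $\lambda_i^2\to2/M_{ii}$ and $S_{13}\to-2a/\sqrt{1+a^2}$. Compare $(a,b)=(\theta,2\theta)$ with $(a,b)=(2\theta,\theta)$, taking $\eta$ small enough in terms of $\theta$. The two inputs differ by $O(\theta^2)$, while the $(1,3)$ entries of their solutions differ by at least $\theta$. Let $\theta\to0$. ∎

## D Proofs of Lemmas 2.2, 3.2 and 3.3

*Proof of Lemma 2.2.* (a) Let $r=\rho(A)$. Take a nearest $S\succeq0$ and raise its diagonal entries to $1+r$. Then $S/(1+r)$ is a correlation matrix within $r$ of $S$, and hence within $2r$ of $A$. The map fixes this matrix, so it moves $A$ by at most $2(L+1)r$.

(b) Compose the repair with the following map on $\mathcal S_+^d$. Put $s_j=\max\{1,S_{jj}\}$, divide $S_{jk}$ by $\sqrt{s_js_k}$, and raise the diagonal to one. Since $|S_{jk}|\le\sqrt{s_js_k}$, differentiation along segments shows that this map is 2-Lipschitz. It moves each entry by at most $\max_j|S_{jj}-1|$, which is at most $C\rho(A)$ when $S=R(A)$. ∎

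*Proof of Lemma 3.2.* The map $\Pi$ is Borel, since it is the pointwise limit as $t\downarrow0$ of the continuous maps $A\mapsto\arg\min_{S\succeq0}\{\|S-A\|_{\max}+t\|S\|_F^2\}$. Put $\Phi(A)=\Pi(A)-A$ and $r=\rho(A)$. Then $R_W(A)\succeq0$, and

$$R_W(A)=A+\tfrac34r\,\mathbb EW+\mathbb E\,\Phi(A+\zeta rW),\qquad\|\Phi(A+\zeta rW)\|_{\max}\le(1+\omega)r.\tag{D.1}$$

This proves the accuracy bound.

Let $\delta=\|A-A'\|_{\max}$ and $r'=\rho(A')$. We may assume that $r'\le r$ and $r>0$. Conditioning on $\zeta$ gives

$$\mathrm{TV}(A+\zeta rW,\ A'+\zeta rW)\le2\Gamma\delta/r.$$

Conditioning on $W$ gives

$$\mathrm{TV}(A'+\zeta rW,\ A'+\zeta r'W)\le\mathrm{TV}(\zeta r,\zeta r')\le2(r-r')/r\le2\delta/r.$$

Under both laws, $\|\Phi\|_{\max}\le(1+\omega)r$ almost surely. So the expectation of $\Phi$ in (D.1) changes by at most $4(1+\omega)(1+\Gamma)\delta$. The other two terms change by at most $(1+b)\delta$. ∎

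*Proof of Lemma 3.3.* The values of $\omega$ and $b$ are immediate. If a random matrix $W$ has a $C^1$ density $f$, then

$$\mathrm{TV}(W,W+X)\le\frac12\int|\partial_Xf|\le\frac12\big\{\mathbb E(\partial_X\log f)^2\big\}^{1/2}.\tag{D.2}$$

(a) The density $\cos^2(\pi x/2)$ has Fisher information $\pi^2$. By independence, the expectation in (D.2) equals $\pi^2\omega^{-2}\sum_{j\le k}X_{jk}^2$, which is at most $\pi^2\omega^{-2}d^2\|X\|_{\max}^2$.

(b) The density $f$ of $Y$ is proportional to $(\det Y)^{(d+4)/2}e^{-\operatorname{tr}Y/2}$ on the cone. Extended by zero, it is $C^2$ with integrable derivatives. Hence

$$\mathbb E(\partial_X\log f)^2=-\mathbb E\,\partial_X^2\log f=\frac{d+4}2\,\mathbb E\operatorname{tr}(Y^{-1}XY^{-1}X)\le\frac{d+4}2\operatorname{tr}(X^2\,\mathbb EY^{-2}).$$

With $\nu>d+3$ degrees of freedom, the inverse Wishart moment is (von Rosen, 1988)

$$\mathbb EY^{-2}=\frac{\nu-1}{(\nu-d)(\nu-d-1)(\nu-d-3)}\,I.$$

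For $\nu=2d+5$, the preceding bound equals $\|X\|_F^2/(d+5)$. Apply (D.2) to $Y$ with the shift $(2d+5)X/b$, and use $\|X\|_F\le d\|X\|_{\max}$. ∎

## E Proofs of the Auxiliary Lemmas

### E.1 Proof of Lemma A.1

The matrix $[M]$ is the conjugate of $M\otimes I_m$ by the orthogonal matrix $\bigoplus_\ell U_\ell$. So $M\mapsto[M]$ preserves products, transposes and the semidefinite order, and $\operatorname{tr}[M]=m\operatorname{tr}M$. This gives (a). It also gives (b), since $U_{\ell+p}U_\ell^T=H^{\otimes p}$ and $\operatorname{tr}\{(I-J/h)\Theta^p\}=-1$.

The kernel of $2I-\Theta-\Theta^T$ consists of the constant vectors. Its other eigenvalues lie between $4\sin^2(\pi/h)\ge16/h^2$ and 4. Thus $P\preceq B=PBP$ and $\|B\|_2\le h^2$. If $PYP\succeq0$, then $\langle Y,B-P\rangle=\langle PYP,B-P\rangle\ge0$. Each row of $U_{\ell+1}U_\ell^T=H_{\ell+1}$ has absolute sum $\sqrt q$, so $\|B\|_1\le(h^2/16)(2+2\sqrt q)D$. This proves (c).

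Part (d) holds because $\Sigma_0$ is a correlation matrix and $P\Sigma_0=0$.

For (e), let $M=(I+P)Y/(2h)$. Then $M\Sigma_0+\Sigma_0M^T=Y-PYP=Y$, so

$$\Sigma_0+Y+M\Sigma_0M^T=(I+M)\Sigma_0(I+M)^T\succeq0.$$

Finally, $\|M\Sigma_0M^T\|_{\max}\le h\|M\|_2^2\le\|Y\|_2^2$. ∎

### E.2 Proof of Lemma A.2

We may assume that $d=D$, by padding inputs with an identity block and keeping the leading block of the output. For $t>0$, put

$$F_t(X)=t^{-1}\{R(\Sigma_0+t\mathcal NX)-\Sigma_0-t\mathcal NX\}.$$

These maps are $L'$-Lipschitz, vanish at zero and satisfy (A.1). For $Y\in\mathcal K$, the matrix $Y'=\mathcal N(X+Y)-X$ lies in $\mathcal K$. Lemma A.1(e) gives

$$\|F_t(X+Y)\|_{\max}\le C\big(\|X\|_{\max}+t\|Y'\|_2^2\big).$$

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly as $t\downarrow0$. The limit $F^\circ$ is $L'$-Lipschitz, satisfies (A.1), and obeys $\|F^\circ(X+Y)\|_{\max}\le C\|X\|_{\max}$ for all $Y\in\mathcal K$.

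We now average along $\mathcal K$, in the manner of Lindenstrauss (1964). The matrix $G_1$ is standard Gaussian on $\mathcal K$. The maps $F^{(s)}(X)=\mathbb EF^\circ(X+sG_1)$ inherit the three properties of $F^\circ$. For $Y\in\mathcal K$,

$$\|F^{(s)}(X+Y)-F^{(s)}(X)\|_{\max}\le2C\|X\|_{\max}\,\mathrm{TV}(sG_1,sG_1+Y),$$

which tends to zero as $s\to\infty$. Any subsequential limit of $F^{(s)}$ is the required map. ∎

### E.3 Proof of Lemma A.3

Let $V$ be a $D\times k$ matrix of independent standard Gaussian variables. Put

$$X=kI-VV^T,\qquad Z=QVV^TQ.$$

Then $\mathbb EX=0$, $\mathbb EZ=kP$ and $Z=PZP\succeq0$. By (A.1), $\langle X+F(X),Z\rangle\ge0$.

A diagonal entry of $V^TQV$ has second moment $m^2+2\operatorname{tr}P$, and an off-diagonal entry has second moment $\operatorname{tr}P$. Therefore

$$\mathbb E\langle X,Z\rangle=k^2\operatorname{tr}P-\mathbb E\|V^TQV\|_F^2=-km^2-k\operatorname{tr}P.$$

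It follows that

$$km^2\le k\langle\mathbb EF(X),P\rangle+\sum_{i,j}\mathbb E\big[F_{ij}(X)(Z_{ij}-kP_{ij})\big].\tag{E.1}$$

Taking expectations in (A.1) gives $P\,\mathbb EF(X)\,P\succeq0$. By Lemma A.1(c) and (A.2),

$$\langle\mathbb EF(X),P\rangle\le\langle\mathbb EF(X),B\rangle\le C\|B\|_1\,\mathbb E\|X\|_{\max}\le cCh^2D\sqrt{qk\log D}.\tag{E.2}$$

For the sum in (E.1) we integrate by parts, as in the Wishart identity of Haff (1979). The vector field $\psi(V)=Qe_ie_j^TQV$ satisfies $\langle V,\psi(V)\rangle=Z_{ij}$ and $\operatorname{div}\psi=kP_{ij}$. The function $f(V)=F_{ij}(kI-VV^T)$ is locally Lipschitz, and it and its gradient grow at most polynomially. Hence

$$\mathbb E\big[F_{ij}(X)(Z_{ij}-kP_{ij})\big]=\mathbb E\,\partial_{\psi(V)}f(V).$$

The derivative of $X$ along $\psi$ is $-(uv^T+vu^T)$, where $u=Qe_i$ and $v=kQe_j-XQe_j$. Since $PQ=PT$, replacing $u$ by $Te_i$ and $v$ by $kTe_j-XQe_j$ changes this matrix only by an element of $\mathcal K$. By the invariance in (A.2) and Lemma A.1(b),

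$$|\partial_\psi f|\le2L'm^{-1/2}\big(km^{-1/2}+\|XQ\|_{\max}\big)\qquad\text{almost everywhere.}$$

Each entry of $XQ$ is a centered sum of $k$ independent Gaussian products. As $\log D\le k\le m$, each term of the sum in (E.1) is at most $cL'\sqrt{k\log D/m}$. Insert this bound and (E.2) into (E.1), and divide by $km^2$. ∎

### E.4 Proof of Lemma A.4

The matrices $G_0$ and $G_1$ are independent and standard Gaussian on $\mathcal K^\perp$ and $\mathcal K$, respectively. Also $TG_0T=QGQ$. Gaussian integration by parts gives

$$\mathcal D:=\sum_{i,j}\mathbb E\,\partial_{TE_{ij}T}F_{ij}(X)=\sigma^{-1}\mathbb E\langle F(X),QGQ\rangle+\lambda^{-1}\mathbb E\langle F(X),TG_1T\rangle.$$

The entries of $TG_1T$ have variance at most one, so the last term is at most $D^2\beta/\lambda$.

In the first term, write $F(X)=(X+F(X))-X$. We have

$$\mathbb E\langle X,QGQ\rangle=\sigma\,\mathbb E\operatorname{tr}(GQGQ)=\frac\sigma2\{(\operatorname{tr}Q)^2+\operatorname{tr}Q^2\}\ge\frac{\sigma m^2}2.$$

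By (A.1) and Lemma A.1(c),

$$\langle X+F(X),QGQ\rangle\le\|G\|_2\langle X+F(X),P\rangle\le\|G\|_2\big\{\sigma\langle G,B\rangle+\langle F(X),B\rangle\big\}.$$

By the Cauchy–Schwarz inequality, the expectation of the right side is at most $c\sqrt D(\sigma\|B\|_F+\beta\|B\|_1)$. Since $\|B\|_F\le h^2\sqrt D$, we obtain

$$\mathcal D\le-\frac{m^2}2+ch^2D+ch^2\sqrt q\,D^{3/2}\frac\beta\sigma+D^2\frac\beta\lambda\le-\frac{m^2}2+\frac{ch^4m^2}K.$$

For $K$ large enough in terms of $p$, this gives $\mathcal D\le-m^2/4$. The sum $\mathcal D$ has $D^2=h^2m^2$ terms, so one of them is at most $-1/(4h^2)$. ∎
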